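# The Optimizer Matters: What Remains of the Graph at the Optimum of Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph contrastive learning (GCL) with the InfoNCE loss drives wide node embeddings toward a regular simplex, which carries no trace of the graph. This has been proposed as the cause of contrastive overfitting. Near the simplex, however, the ranking of node pairs depends on the direction of approach and not on the remaining distance. We call this direction the *afterimage*, and characterize it for linear graph encoders trained on identical views. Under natural gradient flow, the afterimage retains all but $N$ of the $N(N-1)/2$ degrees of freedom in the similarities of $N$ nodes. For smooth filters on graphs of large degree, it is approximately the negative inverse of the initial similarity matrix. Under backpropagation, it is instead nearly orthogonal to the encoder's own kernel. For PageRank propagation on every large, nearly regular graph of large constant degree, both rules reach the simplex from the same initialization. Natural gradient flow ranks every edge above every non-edge at all sufficiently late times, whereas backpropagation leaves the similarities almost uncorrelated with adjacency.

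## 1 Introduction

Contrastive learning is a standard way to train representations without labels (Oord et al., 2018). On graphs, methods such as GRACE (Zhu et al., 2020) combine a message-passing encoder with an InfoNCE loss that separates each node from all others. The encoder uses the graph, and the loss does not.

Anonymous (2027) recently observed that prolonged training degrades such representations, and named the effect *contrastive overfitting*. Their explanation rests on the loss. In high dimension its minimizer is a regular simplex, so a structural alignment score tends to zero as training converges. Their experiments, however, measure structure by the ROC-AUC of edge prediction, which is a ranking statistic. Shrinking all similarities toward a common value sends the alignment score to zero without changing their order.

This gap raises two questions: *Does the graph disappear as training converges, or does it only become faint? If it disappears, is the loss responsible?* We answer them by magnifying the difference between the similarity matrix and the simplex. The limit depends on the optimizer. When the embeddings follow the gradient of the topology-agnostic loss directly, all structural patterns fade at the same rate and the graph stays readable. Backpropagation passes this gradient through the message-passing operator. Smooth patterns then fade fastest, and a pattern nearly uncorrelated with adjacency remains.

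*Our contributions* are as follows:

- We prove that natural gradient flow reaches the simplex from every full-rank initialization, and that its afterimage discards only $N$ degrees of freedom.
- For a broad class of graph filters, we derive closed-form InfoNCE trajectories for both optimizers, with errors uniform in time and graph size. We identify the natural-gradient afterimage with a negative precision matrix.
- We prove that backpropagation generically removes the encoder's kernel from the afterimage. This yields a separation between the two optimizers that needs no random-graph model and holds at every fixed temperature.

Related work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** A simple graph has $N$ nodes, adjacency matrix $A$, and degrees $\Delta_i\ge1$. Let $\hat A_{ij}=A_{ij}/\sqrt{\Delta_i\Delta_j}$, and put
$$J=\mathbf 1\mathbf 1^\top,\qquad E=J/N,\qquad P=I-E,\qquad \kappa=N/(N-1).$$
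We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The operator $\operatorname{Diag}$ forms a diagonal matrix from a vector or from the diagonal of a matrix. Let $\operatorname{sym}X=(X+X^\top)/2$ and $X^\circ=X-\operatorname{Diag}X$. A matrix is *hollow* if its diagonal vanishes. The space $\mathcal V$ of hollow symmetric matrices with zero row sums has dimension $N(N-3)/2$.

**Graph contrastive learning.** We study the linear encoder $Z=R^{-1}TW$. Here $T\in\mathbb R^{N\times N}$ is an invertible propagation matrix applied to one-hot features, $W\in\mathbb R^{N\times d}$ with $d\ge N$, and $R$ is the diagonal matrix of row norms of $TW$. We call $\Theta=TT^\top$ the *kernel*. The cosine similarities and their *residual* are
$$G=ZZ^\top,\qquad H=G-\kappa P.$$
The residual is hollow, and $H=0$ is the regular simplex.

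To isolate instance discrimination, we take the two views to be identical. With temperature $\tau=1/\beta$, the GRACE loss is then
$$\mathcal L_{\rm con}=\frac1N\sum_i\log\Big(1+2\sum_{j\ne i}e^{\beta(G_{ij}-1)}\Big).$$
It is minimized exactly when $H=0$ (Anonymous, 2027, Theorem 1). Up to an additive constant and a positive factor, it equals
$$\ell=\frac{n}{4\beta^2}\sum_i\log D_i,\qquad D_i=1+\frac1n\sum_j\big(e^{\beta H_{ij}}-1\big),\qquad n=N-1+\tfrac12e^{\beta\kappa}.\tag{1}$$
This normalization fixes the unit of time. The gradient of $\ell$ on the product of unit spheres is $\frac12SZ$, where
$$S=K-\operatorname{Diag}(KG),\qquad K_{ij}=\frac{e^{\beta H_{ij}}}{2\beta}\Big(\frac1{D_i}+\frac1{D_j}\Big).\tag{2}$$

**Training rules.** We compare backpropagation (BP) with natural gradient flow (NG; Amari, 1998):
$$\text{BP:}\quad\dot W=-\tfrac12T^\top R^{-1}SZ,\qquad\qquad\text{NG:}\quad\dot W=-\tfrac12T^{-1}RSZ.\tag{3}$$
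BP is the ordinary gradient flow of $\ell$ in $W$. NG gives $\dot Z=-\frac12SZ$, so the graph affects its embeddings only through their initial values.

## 3 Theoretical Analysis

We first study what the loss discards on its own. We then compute both trajectories, and finally determine what backpropagation removes. All proofs appear in Appendix B.

**Definition 1 (Afterimage).** *If $\Phi=\lim_{t\to\infty}e^{\mu t}H_t$ exists and is nonzero for some $\mu>0$, we call it the afterimage, with rate $\mu$. The structural correlation of a nonzero residual is*
$$\operatorname{corr}(H)=\frac{\langle\hat A,H\rangle}{\|\hat A\|_F\|H\|_F}.$$

The structural correlation is a scale-free counterpart of the alignment score of Anonymous (2027).

### 3.1 The Objective Alone Discards Little

**Theorem 1 (Only $N$ Degrees of Freedom Are Lost).** *Let $N\ge N_0(\tau)$. Under NG, if $Z_0$ has rank $N$, then $H_t\to0$, and $\lim e^{\kappa t}H_t$ exists and lies in $\mathcal V$. As a function of $G_0$, this limit is a $C^1$ submersion from the positive definite matrices with unit diagonal to $\mathcal V$.*

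All these initializations have the same limiting similarities. Those that share an afterimage, however, form a manifold of dimension only $N$ in a space of dimension $N(N-1)/2$.

### 3.2 Trajectories and the Precision-Matrix Afterimage

To compute the afterimage, we assume that individual similarities are small. The kernel need not be close to the identity in operator norm.

**Definition 2 (Diffuse Kernel).** *A symmetric matrix $\Theta$ is $(M,\epsilon)$-diffuse if its eigenvalues lie in $[1/M,M]$, every entry of $\Theta-I$ has modulus at most $M\epsilon$, and every row of $\Theta-I$ has norm at most $M\sqrt\epsilon$.*

For example, let $T=p(\hat A)$, where $p$ is positive and $C^2$ on $[-1,1]$ with $p(0)=1$. On any graph, the kernel is then diffuse with $\epsilon=1/\min_i\Delta_i$ and $M=M(p)$, by Lemma 1. We measure errors in the matching norm
$$\|X\|_\epsilon=\max\Big\{\|X\|,\ \max_i\frac{|X^\circ e_i|}{\sqrt\epsilon},\ \max_i\frac{|e_i^\top X^\circ|}{\sqrt\epsilon},\ \max_{i\ne j}\frac{|X_{ij}|}{\epsilon}\Big\}.$$

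**Theorem 2 (Closed-Form Trajectories).** *For all $\tau$ and $M$ there are $\epsilon_0,C>0$ with the following property. Let $1/N\le\epsilon\le\epsilon_0$, let $\Theta$ be $(M,\epsilon)$-diffuse, and let $\|W_0W_0^\top-I\|\le\epsilon^2$. Under either rule, $W_t$ converges to a global minimizer, and for all $t\ge1$,*
$$\|H_t-\bar X_t\|_\epsilon\le C\epsilon e^{-ct},\qquad\bar X_t=\big[I+e^{-t\Psi}(B^{-1}-I)\big]^{-1}-I,$$
*where*

| Rule | $B$ | $\Psi$ | $c$ |
|---|---|---|---|
| NG | $P\Theta P+E$ | $I$ | $3/4$ |
| BP | $\Theta-\Theta J\Theta/(\mathbf 1^\top\Theta\mathbf 1)+E$ | $B$ | $3/(4M)$ |

Independent $\mathcal N(0,1/d)$ weights satisfy the initial condition with high probability once $d\ge CN/\epsilon^4$ (Vershynin, 2018).

On an eigenvector of $B$ with eigenvalue $\theta$, the matrix $\bar X_t$ has eigenvalue
$$\frac{\theta-1}{\theta e^{t}-\theta+1}\quad\text{under NG},\qquad\frac{\theta-1}{\theta e^{\theta t}-\theta+1}\quad\text{under BP}.$$
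The first expression increases with $\theta$ at all times. The second eventually reverses the order of any two eigenvalues above one.

**Theorem 3 (Precision-Matrix Afterimage).** *Under NG and the assumptions of Theorem 2, for all $t\ge1$,*
$$\big\|e^{\kappa t}H_t-(I-B^{-1})\big\|_\epsilon\le C(\epsilon+e^{-t}).$$

Up to centering and an entrywise error $O(\epsilon^2)$, the afterimage has off-diagonal entries $-(\Theta^{-1})_{ij}$. Prolonged training therefore turns the initial correlations into partial correlations. The inverse matters because propagation spreads similarity along long paths, and inversion undoes this spreading.

### 3.3 Backpropagation Forgets Its Own Kernel

The error in Theorem 2 may decay more slowly than the residual, so that theorem does not determine the BP afterimage. The next result uses a different argument and needs no diffuseness.

**Theorem 4 (Near-Orthogonality to the Kernel).** *Fix $\tau,\gamma>0$, let $N\ge N_0(\tau,\gamma)$, and let $T$ be invertible. The following holds for Lebesgue-almost every $W_0$. Suppose that BP converges to a global minimizer with row norms $R_\infty$, and that $\tilde\Theta=R_\infty^{-1}\Theta R_\infty^{-1}$ satisfies $\mathbf 1^\top\tilde\Theta\mathbf 1\ge\gamma N\|\tilde\Theta\|$. Then the afterimage $\Phi$ exists, with some rate $\mu$, and*
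$$|\langle\tilde\Theta,\Phi\rangle|\le\Big\|\Big(\tilde\Theta-\frac\mu\kappa I\Big)\Phi\Big\|_*\le C(\tau,\gamma)\frac{\sqrt N}{\log N}\,\|\tilde\Theta\|\,\|\Phi\|_F.$$

Up to diagonal scaling, $\tilde\Theta$ is the similarity matrix of the untrained encoder with isotropic weights. Whenever $\|\tilde\Theta^\circ\|_F$ is comparable to $\sqrt N\|\tilde\Theta\|$, the cosine between $\tilde\Theta^\circ$ and $\Phi$ is $O(1/\log N)$. This covers convergent runs of an invertible linear GCN on bounded-degree graphs, provided the final row norms are comparable.

## 4 Same Optimum, Opposite Afterimages

We now combine these results for personalized-PageRank propagation (Gasteiger et al., 2019), $T=(I-\alpha\hat A)^{-1}$. Here $T^{-1}$ is sparse, so NG replaces the backward propagation step by one sparse multiplication.

**Theorem 5 (Separation of the Two Optimizers).** *For all $\tau>0$ and $\alpha\in(0,1)$ there are $\Delta_0,t_0,C$ with the following property. Consider any graph with all degrees in $[\Delta,2\Delta]$, where $\Delta\ge\Delta_0$ and $N\ge\Delta^2$. Let $\|W_0W_0^\top-I\|\le\Delta^{-2}$. Then both rules converge to the simplex. The NG claims below hold for every such $W_0$, and the BP claims for almost every such $W_0$.*

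*(i) Under NG, for all $t\ge t_0$,*
$$\min_{A_{ij}=1}(G_t)_{ij}>\max_{A_{ij}=0,\ i\ne j}(G_t)_{ij},\qquad\operatorname{corr}(H_t)\ge\frac{\sqrt3}{2}.$$

*(ii) Under BP,*
$$\Big|\lim_{t\to\infty}\operatorname{corr}(H_t)\Big|\le C\Big(\frac1{\sqrt\Delta}+\frac{\sqrt\Delta}{\log N}\Big).$$

*(iii) Suppose that the graph is regular, and let $y\perp\mathbf 1$ be a unit vector with $\hat Ay=\lambda y$ and $\lambda\ge\Delta^{-1/2}$. Then*
$$\frac{y^\top\Phi y}{\|\Phi\|}\ge\frac\lambda4\quad\text{under NG},\qquad\frac{|y^\top\Phi y|}{\|\Phi\|}\le\frac{C}{\lambda\sqrt\Delta}\quad\text{under BP}.$$

Under NG, cosine similarity thus predicts edges with ROC-AUC exactly one from time $t_0$ onward, without early stopping. The bound in (ii) tends to zero whenever $1\ll\Delta\ll\log^2N$. Part (iii) gives the same separation for smooth signals, such as the community indicator of a regular block model. The two runs share the graph, encoder, initialization, loss and limiting similarities, so none of these alone explains the difference.

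## 5 Conclusion

A topology-independent optimum forces the structural signal to become small, but does not force it to lose its shape. In the model studied here, the loss alone preserves the entire edge set, while backpropagation through message passing removes almost all correlation with adjacency.

Our results concern continuous-time training of linear encoders with identical views and $d\ge N$. They do not cover the narrower, augmented models used in the experiments of Anonymous (2027). The surviving signal is exponentially small, so a probe must rank or rescale similarities to use it. For backpropagation, we bound correlation and make no claim about ROC-AUC.

# Appendix

## A Related Work

### A.1 Contrastive Learning Dynamics

Saunshi et al. (2022) show that the contrastive loss alone does not determine downstream performance. Wang et al. (2023) express the feature-space InfoNCE gradient as message passing, and Equation (2) is a normalized version of that calculation. Calder and Lee (2025) study how training produces linear separability. Shan et al. (2026) study how message passing weakens the signal from positive pairs.

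Simon et al. (2023) solve a linearized Barlow Twins model and obtain logistic eigenvalue trajectories related to those of Saxe et al. (2014). The logistic equation in Theorem 2 is of this known type. Our contribution there is to derive it from the exact normalized InfoNCE loss, with entrywise errors that are uniform in time and in $N$.

### A.2 Structure Near a Collapsed Optimum

The closest result is Corollary 1 of Anonymous (2027), which bounds the size of structural alignment near the simplex. It applies equally to both of our rules and cannot distinguish them. In supervised learning, Yang et al. (2023) find that the small variation remaining after neural collapse retains subclass structure, and prove a version for Gaussian mixtures. The idea of examining a vanishing residual is thus not new. To our knowledge, the precision-matrix limit, the near-orthogonality theorem and the resulting separation are new.

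Several ingredients have earlier sources. Convergence of the related frame-potential flow from nondegenerate starts is proved by Mixon et al. (2021). Our optimality certificate is the standard one used by Journée et al. (2010), and our dimension count follows Pataki (1998). Matrix inversion is an established way to recover direct links (Feizi et al., 2013).

## B Theoretical Analysis

Constants depend only on $\tau$ and, where relevant, on $M$, $\gamma$ or $\alpha$. In Sections B.1, B.3 and B.4, matrix $O(\cdot)$ terms refer to $\|\cdot\|_\epsilon$, and $1/N\le\epsilon\le\epsilon_0$ with $\epsilon_0$ sufficiently small.

### B.1 Equations of Motion and Basic Estimates

Let $\tilde\Theta=R^{-1}\Theta R^{-1}$ under BP and $\tilde\Theta=I$ under NG. Differentiating $Z=R^{-1}TW$ gives
$$\dot H=-\operatorname{sym}(\tilde\Theta SG)+\operatorname{sym}(\Gamma G),\qquad\dot R=-\tfrac12\Gamma R,\qquad\Gamma=\operatorname{Diag}(\tilde\Theta SG).\tag{4}$$
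The matrix $SG$ is hollow by Equation (2). In particular, $\Gamma=0$ under NG.

**Lemma 1.**

*(a) We have $\|XY\|_\epsilon\le3\|X\|_\epsilon\|Y\|_\epsilon$ and $|(XY)_{ii}-X_{ii}Y_{ii}|\le\epsilon\|X\|_\epsilon\|Y\|_\epsilon$. Also $\|E\|_\epsilon=1$, and $\|X\|_\epsilon=\|X\|$ for diagonal $X$.*

*(b) If $X$ is hollow and $|Y_{ij}|\le X_{ij}^2$, then $\|Y\|_\epsilon\le\epsilon\|X\|_\epsilon^2$.*

*(c) Let $\Sigma$ be $(M,\epsilon)$-diffuse, and let $\varphi$ be $C^2$ on an interval containing $1$ and the spectrum of $\Sigma$. Then $\|\varphi(\Sigma)\|_\epsilon\le C\|\varphi\|_{C^2}$ and $|\varphi(\Sigma)_{ii}-\varphi(1)|\le C\epsilon\|\varphi\|_{C^2}$.*

*Proof.* (a) For entries, separate the terms $k=i,j$ in $\sum_kX_{ik}Y_{kj}$ and apply Cauchy–Schwarz to the rest. For rows, use $e_i^\top XY=X_{ii}e_i^\top Y+e_i^\top X^\circ Y$. Columns are treated in the same way, and the last two claims are immediate.

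(b) The absolute row and column sums of $Y$ are at most $\epsilon\|X\|_\epsilon^2$, which bounds $\|Y\|$. The other bounds follow from $|Y_{ij}|\le\epsilon\|X\|_\epsilon|X_{ij}|$.

(c) Taylor's formula gives $\varphi(\Sigma)=\varphi(1)I+\varphi'(1)(\Sigma-I)+(\Sigma-I)g(\Sigma)(\Sigma-I)$ with $|g|\le\|\varphi\|_{C^2}$. The last term has entries at most $M^2\epsilon\|g\|_\infty$ and row norms at most $C\sqrt\epsilon\|g\|_\infty$. □

The row sums of $H$ evolve about $N$ times faster than its other components, so we track them separately. Put
$$h=H\mathbf 1,\qquad F=HE,\qquad a=\|H\|_\epsilon,\qquad f=N\|F\|_\epsilon,$$
and define the linear maps
$$U(h)=-\frac{\operatorname{sym}(h\mathbf 1^\top)}n-\operatorname{Diag}\Big(\frac h\beta-\frac{\kappa h}N-\frac{\kappa Ph}{2n}\Big),\qquad\mathcal Y(H)=\frac{\mathbf 1h^\top}\beta+\kappa\big(H+U(h)\big)P.$$
Since $F_{ij}=h_i/N$, we have $|h_i|\le\epsilon f$. Consequently,
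$$\|U(h)\|_\epsilon\le C\epsilon f,\qquad\|U(h)\|_F+|U(h)\mathbf 1|\le C|h|.\tag{5}$$

**Lemma 2.** *If $a$ is bounded by a fixed constant, then*
$$SG=\mathcal Y(H)+H^2+O\big(\epsilon a(a+f)\big).$$

*Proof.* By Lemma 1(b), the matrix with entries $e^{\beta H_{ij}}/\beta$ is $J/\beta+H+O(\epsilon a^2)$. Since $\sum_jH_{ij}^2\le\epsilon a^2$ and $h_i^2\le N\epsilon a^2$, Equation (1) gives
$$D_i^{-1}=1-\beta h_i/n+O(\epsilon a^2/N).$$
Using $\|J\|_\epsilon=N$, we obtain
$$K=J/\beta+K_1+O\big(\epsilon a(a+f)\big),\qquad K_1=H-\operatorname{sym}(h\mathbf 1^\top)/n.$$
The diagonal of $JG$ is $h$, and that of $K_1P$ is $-h/N-Ph/(2n)$. The diagonal entries of $K_1H$ are $O(\epsilon a^2)$ by Lemma 1(a). Hence
$$S=J/\beta+H+U(h)+O\big(\epsilon a(a+f)\big).$$
Multiply by $G=\kappa P+H$, and use $JP=0$ and Equation (5). □

Taking $\epsilon=1/N$ shows that, for large $N$, the derivative of $SG$ at $H=0$ is $\mathcal Y$. In particular, $\mathcal Y(H)$ is hollow.

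We also use the following theorem of Hartman (1960). Near an equilibrium at which all eigenvalues have negative real part, a $C^2$ flow is conjugate to its linearization by a $C^1$ diffeomorphism $\chi$. We may normalize the derivative of $\chi$ at the equilibrium to be the identity.

### B.2 Proof of Theorem 1

**Global convergence.** NG is an analytic gradient flow on a compact manifold, so $Z_t$ converges to a critical point (Łojasiewicz, 1984). Thus $S_t\to S_\infty$ and $S_\infty Z_\infty=0$. Since $Z_0$ has rank $N$ and $Z_t$ is bounded, every solution of $\dot x=-S_tx/2$ is bounded.

Suppose that the least eigenvalue of $S_\infty$ is negative. Write $x=x_-+x_+$, where $x_-$ is the projection onto its eigenspace. For large $t$, the cone $|x_+|\le|x_-|$ is forward invariant, and $|x_-|$ grows exponentially inside it. Some nonzero solution lies in the cone at such a time, which is a contradiction. Hence $S_\infty\succeq0$.

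The function $\ell$ is convex in $H$, with gradient $S^\circ/4$. Therefore
$$\ell(0)\ge\ell(H_\infty)-\tfrac14\langle S_\infty,H_\infty\rangle=\ell(H_\infty)+\tfrac\kappa4\operatorname{tr}(S_\infty P)\ge\ell(H_\infty).$$
It follows that $H_\infty=0$.

**The limit map.** The linearization of Equation (4) is $\dot H=-\operatorname{sym}\mathcal Y(H)$. On $\mathcal V$, the map $\operatorname{sym}\mathcal Y$ is multiplication by $\kappa$. On the quotient by $\mathcal V$, with coordinate $h$, Equation (5) shows that it acts as
$$h\mapsto\frac N{2\beta}(I+E)h+O(|h|).$$
For large $N$, the eigenvalue $\kappa$ is therefore semisimple with eigenspace $\mathcal V$, and all other eigenvalues have larger real part.

By Hartman's theorem, for $H_0$ near zero, $\lim e^{\kappa t}H_t$ is the spectral projection of $\chi(H_0)$ onto $\mathcal V$. This is a $C^1$ submersion. Every trajectory under consideration enters that neighborhood, and finite-time flow maps are local diffeomorphisms. The conclusion therefore holds for all positive definite $G_0$. □

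### B.3 Proof of Theorem 2

**Fast and slow variables.** Let $\Sigma=\Theta$ under BP and $\Sigma=I$ under NG. Define
$$\sigma=\mathbf 1^\top\Sigma\mathbf 1/N,\qquad V=\Sigma E/\sigma,\qquad Q=I-V,\qquad X=QHQ^\top,\qquad\nu=N\sigma/(2\beta).$$
Direct multiplication gives $V^2=V$, $EQ=0$, $QP=P$ and $Q\Sigma E=0$. It also gives
$$\Psi=Q\Sigma+E,\qquad B=Q\Theta Q^\top+E,\qquad H-X=O(f/N).$$

We have $B\mathbf 1=\mathbf 1$. For $y\perp\mathbf 1$, the value $y^\top By$ is $y^\top\Theta y$ under NG and $\min_s(y-s\mathbf 1)^\top\Theta(y-s\mathbf 1)$ under BP. Thus $B$ has spectrum in $[1/M,M]$. By Lemma 1(a), it is $(C,\epsilon)$-diffuse.

Let $\rho=\|R-I\|$, and suppose that $a$ is bounded and $\rho\le\sqrt\epsilon$. Lemma 2 gives
$$SG=(N/\beta)F^\top+H(P+H)+O\big(\epsilon(a+f)\big).$$
As $SG$ is hollow, Lemma 1(a) gives $\|\Gamma\|\le C\epsilon(a+f)$. Substituting in Equation (4), with $\tilde\Theta=\Sigma+O(\rho)$, yields
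$$\dot H=-\operatorname{sym}\Big(\frac N\beta\Sigma F^\top+\Sigma H(P+H)\Big)+O\big((\epsilon+\rho)(a+f)\big).$$
Now $\Sigma F^\top E=\sigma VF$, $F\Sigma E=\sigma F$ and $Q\Sigma F^\top=0$. Hence
$$\dot F=-\nu(I+V)F+O\big(a+(\epsilon+\rho)f\big),\tag{6}$$
$$\dot X=-\operatorname{sym}\big(\Psi(X+X^2)\big)+O\big((\epsilon+\rho)(a+f)\big).\tag{7}$$

Since $\Psi$ commutes with $B$, the matrix $\bar X_t$ solves Equation (7) without its error term. The initial condition gives $\rho_0\le C\epsilon$ and $G_0=\Theta+O(\epsilon)$, so $X_0-\bar X_0=O(\epsilon)$.

Put $c'=7c/6$. Apply Lemma 1(c) to the functions of $B$ below, and use $e^{-s(I+V)}=e^{-s}Q+e^{-2s}V$. This gives $C_0=C_0(M)$ such that $\|F_0\|_\epsilon\le C_0$ and
$$\|\bar X_t\|_\epsilon\le C_0e^{-c't},\qquad\|e^{-t\Psi/2}Ye^{-t\Psi/2}\|_\epsilon\le C_0e^{-c't}\|Y\|_\epsilon,\qquad\|e^{-s(I+V)}Y\|_\epsilon\le C_0e^{-s}\|Y\|_\epsilon.$$

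**Continuity argument.** Let $u=\|X-\bar X\|_\epsilon$. Consider the maximal interval on which
$$u(t)<e^{-ct},\qquad\|F_t\|_\epsilon<C_0^2+1,\qquad\rho(t)<\sqrt\epsilon.\tag{8}$$
On this interval $a$ is bounded, and $a\le Ce^{-ct}+C\epsilon f$. Variation of constants in Equation (6) gives
$$f(t)\le C_0^2Ne^{-\nu t}+CN\int_0^te^{-\nu(t-s)}\big(e^{-cs}+\sqrt\epsilon f(s)\big)\,ds.$$
For small $\epsilon_0$, we have $CN\sqrt\epsilon\le\nu/2$ and $\nu\ge8$. Gronwall's inequality then yields
$$f(t)\le C_0^2Ne^{-\nu t/2}+Ce^{-ct}.\tag{9}$$
In particular, $\|F_t\|_\epsilon\le C_0^2+C/N$ and $\int(a+f)\,dt\le C$. The bound on $\Gamma$ now gives $\rho\le C\epsilon$.

Subtracting the equation for $\bar X$ from Equation (7) gives
$$u(t)\le C\epsilon e^{-c't}+C\int_0^te^{-c'(t-s)}\Big(e^{-cs}u(s)+\epsilon Ne^{-\nu s/2}+\epsilon e^{-cs}\Big)ds.$$
Thus $e^{ct}u(t)\le C\epsilon+C\int_0^te^{-cs}\big(e^{cs}u(s)\big)ds$, and Gronwall's inequality gives $u(t)\le C\epsilon e^{-ct}$.

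All three inequalities in (8) have been strictly improved, so they hold for all time. We conclude that
$$\|H_t-\bar X_t\|_\epsilon\le C\big(\epsilon e^{-ct}+e^{-\nu t/2}\big).\tag{10}$$
For $t\ge1$, the second term is absorbed by the first, since $\nu\asymp N\ge1/\epsilon$. Finally, $\|SZ\|_F^2=\operatorname{tr}(SGS)$ decays exponentially. Hence $\dot W$ is integrable, and $W_t$ converges. □

### B.4 Proof of Theorem 3

Under NG, Lemma 2 gives
$$\dot H=-\operatorname{sym}\mathcal Y(H)-H^2+O\big(\epsilon a(a+f)\big),\tag{11}$$
and Equation (10) gives $a\le Ce^{-3t/4}$. Multiplying Equation (11) by $E$ yields $\dot F=-\nu(I+E)F+O(a^2+\epsilon f)$. The argument for Equation (9) now gives
$$f(t)\le C\big(Ne^{-\nu t/2}+e^{-3t/2}\big).\tag{12}$$

Let $\Pi$ be the orthogonal projection of symmetric matrices onto $\mathcal V$. Explicitly,
$$\Pi Y=Y^\circ-(v\mathbf 1^\top+\mathbf 1v^\top)^\circ,\qquad v=\frac1{N-2}\Big(I-\frac{N}{2N-2}E\Big)Y^\circ\mathbf 1.$$
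Thus $\|\Pi Y-Y^\circ\|_\epsilon\le C\|Y^\circ E\|_\epsilon$, and $\Pi$ is bounded in this norm. It annihilates diagonal matrices and all matrices $\operatorname{sym}(v\mathbf 1^\top)$. In particular, $\Pi\operatorname{sym}\mathcal Y(H)=\kappa\Pi H$ and $\Pi H_0=\Pi X_0$.

Since $\dot{\bar X}=-\bar X-\bar X^2$, Equation (11) gives
$$\frac d{dt}\big(e^{\kappa t}\Pi H-e^t\Pi\bar X\big)=-\Pi\big(e^{\kappa t}H^2-e^t\bar X^2\big)+O\big(\epsilon e^{\kappa t}a(a+f)\big).$$
Use Equations (10) and (12), together with $\kappa-1\le2\epsilon\le1/8$. The right side is then
$$O\big(\epsilon(1+t)e^{-3t/8}+\epsilon Ne^{-\nu t/4}\big),$$
whose integral is $O(\epsilon)$. Hence $e^{\kappa t}\Pi H_t=e^t\Pi\bar X_t+O(\epsilon)$ for all $t$.

It remains to remove the projections. Equation (12) gives $e^{\kappa t}(H_t-\Pi H_t)=O(\epsilon)$ for $t\ge1$. Lemma 1(c) gives
$$e^t\operatorname{Diag}\bar X_t=O(\epsilon),\qquad e^t\bar X_t=I-B^{-1}+O(e^{-t}).$$
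As $\bar X_tE=0$, the first estimate implies $e^t(\Pi\bar X_t-\bar X_t)=O(\epsilon)$. Combining these estimates proves the theorem. □

### B.5 Proof of Theorem 4

We use one standard dynamical fact and one matrix inequality.

**Lemma 3.** *Let $\mathcal M$ be a manifold of minimizers of a smooth function, such that the kernel of the Hessian at each point is the tangent space of $\mathcal M$. For almost every initial point whose gradient trajectory converges to some $W_\infty\in\mathcal M$, the vector $e^{\mu t}(W_t-W_\infty)$ converges to an eigenvector for the least positive Hessian eigenvalue $\mu$ at $W_\infty$.*

*Proof.* Near $\mathcal M$, the endpoint map is a $C^1$ submersion. Its fibers are the smooth stable manifolds, which are tangent to the normal spaces of $\mathcal M$ (Fenichel, 1979; Falconer, 1983). Apply Hartman's theorem within a fiber. Locally, the required limit is the projection of $\chi(W_0)$ onto the $\mu$-eigenspace, which vanishes only on a null subset of the fiber. Preimages under the flow maps at integer times preserve null sets. Fubini's theorem completes the proof. □

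**Lemma 4.** *Let $\Xi$ be symmetric, with $\|\Xi\|\le1$ and at most $3\sqrt N$ negative eigenvalues. Let $\Phi$ be hollow and symmetric, with $\|\Phi\|_F=1$ and $\|(\operatorname{sym}(\Xi\Phi))^\circ\|_*\le C_1$. Then $\|\Xi\Phi\|_*\le C(C_1)\sqrt N/\log N$.*

*Proof.* Write $\Xi=\Xi_+-\Xi_-$ for the positive and negative parts. Then $\|\Xi_-\Phi\|_*\le\|\Xi_-\|_F\le2N^{1/4}$.

On hollow symmetric matrices, define $\mathcal TY=(\operatorname{sym}(\Xi_+Y))^\circ$. This operator is self-adjoint, and $\langle Y,\mathcal TY\rangle=\operatorname{tr}(Y\Xi_+Y)$. Its spectrum therefore lies in $[0,1]$. Removing the diagonal at most doubles the nuclear norm, so
$$\|\mathcal TY\|_*\le2\|Y\|_*,\qquad\|\mathcal T\Phi\|_*\le CN^{1/4}.$$

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and put
$$p(x)=\frac{(-1)^m\,\mathrm{Ch}_{2m+1}(\sqrt x)}{(2m+1)\sqrt x}.$$
This polynomial has degree $m$, and satisfies $p(0)=1$ and $xp(x)^2\le(2m+1)^{-2}$ on $[0,1]$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^{2m+1}$.

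Set $\Phi_1=p(\mathcal T)\Phi$. Every term of $\Phi-\Phi_1$ contains a factor $\mathcal T\Phi$. Hence
$$\|\Xi_+\Phi_1\|_F^2\le\langle\Phi_1,\mathcal T\Phi_1\rangle\le(2m+1)^{-2},\qquad\|\Phi-\Phi_1\|_*\le C\,18^mN^{1/4}.$$
It follows that $\|\Xi\Phi\|_*\le\sqrt N/(2m+1)+C\,18^mN^{1/4}$. Take $m=\lfloor\log N/(8\log18)\rfloor$. □

**The Hessian.** Since $\mathbf 1^\top H\mathbf 1=|Z^\top\mathbf 1|^2$, expanding Equation (1) gives
$$\ell=\frac{|Z^\top\mathbf 1|^2}{4\beta}+\frac18\Big(\|H\|_F^2-\frac{|H\mathbf 1|^2}n\Big)+O_N(\|H\|^3).$$
At a minimizer, let a perturbation $\eta$ of $W$ induce the first-order changes $\delta Z$ and $\delta H$. The Hessian form is
$$q(\eta)=\frac{|\delta Z^\top\mathbf 1|^2}{2\beta}+\frac14\Big(\|\delta H\|_F^2-\frac{|\delta H\mathbf 1|^2}n\Big).$$
We have $|\delta H\mathbf 1|^2\le(N-1)\|\delta H\|_F^2$ and $n>N-1$. Thus $q(\eta)=0$ exactly when $\delta H=0$ and $\delta Z^\top\mathbf 1=0$. These equations describe the tangent space of the set of minimizers, on which $R$ is free and $Z$ ranges over a scaled Stiefel manifold.

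Lemma 3 therefore applies. For almost every $W_0$ under consideration, $e^{\mu t}(W_t-W_\infty)$ converges to a $\mu$-eigenvector $\xi$, and $e^{\mu t}H_t\to\Phi:=\delta H(\xi)$. All matrices below are evaluated at $W_\infty$.

**The rate is small.** For nonzero $X\in\mathcal V$, the gradient of $\langle X,G\rangle$ in $W$ is $\zeta=2T^\top R^{-1}XZ$. It is orthogonal to the kernel of the Hessian, and $\|\zeta\|_F^2=4\kappa\operatorname{tr}(X\tilde\Theta X)$. The perturbation $\eta=T^{-1}RXZ/(2\kappa)$ has $\delta H=X$ and $q(\eta)=\|X\|_F^2/4$. Cauchy–Schwarz gives
$$\|X\|_F^4=\langle\zeta,\eta\rangle^2\le\|\zeta\|_F^2\,\frac{q(\eta)}\mu,\qquad\text{so}\qquad\frac\mu\kappa\le\frac{\operatorname{tr}(X\tilde\Theta X)}{\|X\|_F^2}.$$

Let $\tilde\theta_1\le\dots\le\tilde\theta_N$ be the eigenvalues of $\tilde\Theta$, and put $k=\lceil\sqrt{2N}\rceil$. The span of the first $k+1$ eigenvectors contains a $k$-dimensional subspace orthogonal to $\mathbf 1$. Symmetric matrices with range in this subspace form a space of dimension $k(k+1)/2>N$. Some nonzero one is hollow, and hence lies in $\mathcal V$. Therefore
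$$\mu/\kappa\le\tilde\theta_{k+1}.\tag{13}$$

**The afterimage is nonzero.** Suppose that $\delta H(\xi)=0$, and put $v=\delta Z^\top\mathbf 1$. Then $\delta S=0$ and $Zv=\delta H\mathbf 1=0$. At the minimizer, $S=J/\beta$ and $SZ=0$. The eigenvector equation becomes
$$\mu\xi=T^\top R^{-1}\mathbf 1v^\top/(2\beta).$$
Thus $v\ne0$, and $Zv=0$ gives $\delta Z=\tilde\Theta\mathbf 1v^\top/(2\beta\mu)$. Summing the rows yields $2\beta\mu=\mathbf 1^\top\tilde\Theta\mathbf 1\ge\gamma N\|\tilde\Theta\|$. This contradicts Equation (13) for large $N$.

**The afterimage equation.** Linearize Equation (4) and use $H_t=-\int_t^\infty\dot H_s\,ds$. This gives
$$\mu\Phi=\operatorname{sym}(\tilde\Theta Y)-\kappa\operatorname{sym}(\Lambda P),\qquad Y=\mathcal Y(\Phi),\qquad\Lambda=\operatorname{Diag}(\tilde\Theta Y).\tag{14}$$
By homogeneity in $(\mu,\tilde\Theta)$, assume that $\|\tilde\Theta\|=1$, so that $\mu\le\kappa$. With $h=\Phi\mathbf 1$, multiplication by $\mathbf 1$ gives
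$$2\mu h=\frac{(\mathbf 1^\top h)\tilde\Theta\mathbf 1+(\mathbf 1^\top\tilde\Theta\mathbf 1)h}\beta+\kappa P\big(\Phi+U(h)\big)\tilde\Theta\mathbf 1-\kappa P\Lambda\mathbf 1.$$
Summing the coordinates shows that $\mathbf 1^\top h=0$, because $\mathbf 1^\top\tilde\Theta\mathbf 1>\beta\mu$. By Equation (5), $|\Lambda\mathbf 1|\le\|Y\|_F\le C\sqrt N(|h|+\|\Phi\|)$. Hence
$$(\gamma N/\beta-2\kappa)|h|\le C\sqrt N(|h|+\|\Phi\|).$$
For large $N$, this inequality and Equation (5) imply
$$|h|\le C\|\Phi\|/\sqrt N,\qquad\|Y-\kappa\Phi\|_*\le C\sqrt N|h|\le C\|\Phi\|.\tag{15}$$
In particular, $\|\Lambda E\|_*\le\|Y\|\le C\|\Phi\|$.

Put $\Xi=\tilde\Theta-(\mu/\kappa)I$. Equation (14) now reads
$$\operatorname{sym}(\Xi\Phi)=\Lambda+L,\qquad\|L\|_*\le C\|\Phi\|_F.$$
The matrix $\Lambda$ is diagonal. Also $\|\Xi\|\le1$, and $\Xi$ has at most $k$ negative eigenvalues by Equation (13). Lemma 4 gives the claimed nuclear-norm bound. Finally, $\langle\tilde\Theta,\Phi\rangle=\operatorname{tr}(\Xi\Phi)$ because $\Phi$ is hollow. □

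### B.6 Proof of Theorem 5

Put $\epsilon=1/\Delta$, so that $1/N\le\epsilon^2$. The matrix $\hat A$ has entries at most $\epsilon$, row norms at most $\sqrt\epsilon$, and row sums at most $\sqrt2$. Also $\|\hat A\|\le1$ and $\|\hat A\|_F^2\ge N\epsilon/2$.

Lemma 1(c), applied to $I+\hat A/2$, shows that $\Theta=(I-\alpha\hat A)^{-2}$ is $(M(\alpha),\epsilon)$-diffuse. Theorem 2 therefore gives convergence under both rules. Its proof also gives $\|R_\infty-I\|\le C\epsilon$. Under BP, it follows that $\|\tilde\Theta-\Theta\|\le C\epsilon$, so Theorem 4 applies with $\gamma=\gamma(\alpha)$.

**Part (i).** Let $\Omega=\Theta^{-1}=I-2\alpha\hat A+\alpha^2\hat A^2$. Direct multiplication verifies that
$$I-B^{-1}=I-\Omega-E+\frac{\Omega J\Omega}{\mathbf 1^\top\Omega\mathbf 1}.$$
The vector $\Omega\mathbf 1$ has bounded entries, and $\mathbf 1^\top\Omega\mathbf 1\ge(1-\alpha)^2N$. The last two terms therefore have entries $O(1/N)$. By Theorem 3,
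$$e^{\kappa t}H_t=2\alpha\hat A-\alpha^2\hat A^2+\mathcal E_t,$$
where
$$\max_{i\ne j}|(\mathcal E_t)_{ij}|\le C\epsilon(\epsilon+e^{-t}),\qquad\|\mathcal E_t\|_F\le C(\sqrt\epsilon+e^{-t})\|\hat A\|_F.$$
On a non-edge, the leading term is nonpositive. On an edge, it equals
$$\frac1{\sqrt{\Delta_i\Delta_j}}\Big(2\alpha-\alpha^2\sum_l\frac{A_{il}A_{lj}}{\Delta_l}\Big)\ge\alpha(1-\alpha)\epsilon,$$
since the sum is at most $2$. This gap exceeds twice the error for large $\Delta_0$ and $t_0$.

Moreover, $\|\alpha^2\hat A^2\|_F\le(\alpha/2)\|2\alpha\hat A\|_F$. The cosine between the leading term and $\hat A$ is therefore at least $\sqrt{1-\alpha^2/4}>\sqrt3/2$. The bound on $\|\mathcal E_t\|_F$ proves the correlation claim.

**Part (ii).** Let $\mu'=\mu/\kappa$. Theorem 4 and $\|\tilde\Theta-\Theta\|\le C\epsilon$ give
$$\|(\Theta-\mu'I)\Phi\|_*\le C\sqrt N\,(\epsilon+1/\log N)\|\Phi\|_F.$$
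The function $g(x)=(1-\alpha x)^{-2}$ has derivative at least $\alpha/4$ on $[-1,1]$. Choose $x_*\in[-1,1]$ to minimize $|g(x)-\mu'|$. Then $|x-x_*|\le(4/\alpha)|g(x)-\mu'|$ throughout this interval. Since $\operatorname{tr}\Phi=0$,
$$|\langle\hat A,\Phi\rangle|=\big|\operatorname{tr}\big((\hat A-x_*I)\Phi\big)\big|\le\frac4\alpha\|(\Theta-\mu'I)\Phi\|_*.$$
Dividing by $\|\hat A\|_F\|\Phi\|_F$ proves the claim.

**Part (iii).** On a regular graph, $P$ commutes with $\hat A$. Under NG, Theorem 3 shows that $\Phi$ is within $C\epsilon$ of $P(2\alpha\hat A-\alpha^2\hat A^2)P$ in operator norm. Thus $y^\top\Phi y\ge\alpha\lambda-C\epsilon$ and $\|\Phi\|\le3\alpha+C\epsilon$. Since $\lambda\ge\sqrt\epsilon$, the ratio is at least $\lambda/4$ for large $\Delta_0$.

Under BP, the matrix $Y$ in Equation (14) is hollow, and $\|Y\|\le C\|\Phi\|$. The rows of $\tilde\Theta^\circ$ have norm $O(\sqrt\epsilon)$, so $\|\Lambda\|\le C\sqrt\epsilon\|\Phi\|$. Equations (5) and (15) give $y^\top Yy=\kappa y^\top\Phi y+O(\epsilon\|\Phi\|)$. Also $|\tilde\Theta y-g(\lambda)y|\le C\epsilon$. Evaluating the quadratic form of Equation (14) at $y$ therefore yields
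$$|g(\lambda)-\mu'|\,|y^\top\Phi y|\le C\sqrt\epsilon\,\|\Phi\|.$$
Equation (13) gives $\mu'\le\operatorname{tr}\tilde\Theta/(N-k)\le1+C\epsilon$, while $g(\lambda)\ge1+2\alpha\lambda$. Hence $g(\lambda)-\mu'\ge\alpha\lambda$ for large $\Delta_0$, which completes the proof. □
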